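# Clustering in Random Metrics: Constant Factors and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-median when the edge lengths of a graph are random and the centers must be opened before the lengths are seen. Chakrabarty, Conroy and Sarkar gave constant-factor approximations for two scenarios, and showed that three scenarios already make every finite factor NP-hard.

We give a polynomial-time $O(1)$-approximation on every graph, for every log-concave distribution of the edge lengths. The lengths may be correlated. The algorithm needs only samples, and it opens at most $k$ centers.

For independent lengths that are scaled copies of a fixed law $\nu$ with finite $z$-th moment, we prove a complete dichotomy for $(k,z)$-clustering. If $\nu([0,t])/t^z$ is nondecreasing near $0$ up to a constant factor, there is an $O(1)$-approximation. For every other nontrivial law, all constant factors are NP-hard. In particular, under exponential lengths $k$-median has a constant-factor approximation and $k$-means does not, unless P = NP.

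## 1 Introduction

In the $k$-median problem we open $k$ facilities so as to minimize the total distance that clients travel. Its constant-factor approximations, beginning with [CGTS02], rely on having one fixed metric. A city that builds ambulance stations has no such metric, since travel times change daily while the stations stay put. Mirchandani and Odoni [MO79] formulated $k$-median with random travel times in 1979.

Chakrabarty, Conroy and Sarkar [CCS25] studied its approximability when there are $T$ explicitly listed metrics. They obtained constant factors for $T=2$ and ruled out every finite factor for $T=3$. Their algorithms for larger $T$ take time exponential in $T$, and also in either $k$ or the treewidth. They asked whether limiting the way the metric changes restores tractability. We show that a standard distributional assumption does so, with a continuum of scenarios and no restriction on the graph.

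**Definition 1 (Clustering in a Random Metric).** The input is a set $V$ of $n$ points, facilities $F\subseteq V$, clients $C\subseteq V$ with weights $w_j\ge0$, an integer $k\geq 1$, and sample access to a random metric $d$ on $V$. Distinct points may be at distance $0$. For a fixed $z\ge1$, write
$$\|X\|=(\mathbb E X^z)^{1/z},\qquad D(v,S)=\|d(v,S)\|.$$
The goal is to find $S\subseteq F$ with $|S|\le k$ that minimizes
$$\mathrm{cost}(S)=\Big(\sum_{j\in C}w_jD(j,S)^z\Big)^{1/z}.$$

For $z=1$ this is the expected $k$-median cost, which is the sum-aggregate objective of [CCS25]. The case $z=2$ is $k$-means. Usually $d$ will be the shortest-path metric of a connected undirected multigraph with random edge lengths. Drawing a sample and performing an arithmetic operation each count as one step.

### 1.1 Our Findings

**General graphs.** Our main result is the following.

**Theorem 2.** *Suppose the edge lengths are jointly log-concave, or are independent with nondecreasing hazard rates. There is a randomized polynomial-time algorithm that opens at most $k$ facilities and, with high probability, has expected $k$-median cost within an absolute constant factor of the optimum.*

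*The same holds for every $z$ when the logarithms of the lengths are jointly Gaussian with variances at most $\sigma^2$, with a factor depending on $\sigma$ and $z$.*

Log-concave laws include Gaussians conditioned to be nonnegative and the uniform distribution on any convex body of length vectors. Thus averaging over three scenarios is inapproximable, while averaging over the convex hull of any number of scenarios costs only a constant factor.

With independent exponential lengths, $d(j,S)$ is the time that an SI epidemic started at $j$ takes to reach $S$. So Theorem 2 also gives a constant-factor approximation for placing $k$ sensors to minimize expected detection time. To our knowledge, none was known even in this case.

One cannot simply cluster in the *mean metric* $D(u,v)$. Take a star whose center is a client of weight $1$. Give it $k$ facility leaves at independent unit exponential distances. Give it $k-1$ more leaves at distance $2$, each a facility and a client of weight $k^{-2}$. The optimum in the mean metric opens only one exponential leaf and has true cost $\Omega(1)$. Opening all $k$ exponential leaves costs $O(1/k)$.

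**A dichotomy for independent lengths.** Fix a law $\nu$ on $[0,\infty)$. In a *$\nu$-instance*, edge $e$ has length $c_e\xi_e$, where the scales $c_e\ge0$ are given and the $\xi_e\sim\nu$ are independent. Call $\nu$ *$z$-tame* if, for some $\Gamma\ge1$,
$$\frac{\nu([0,s])}{s^z}\le\Gamma\,\frac{\nu([0,t])}{t^z}\qquad\text{for all }0<s\le t\le1 .$$

**Theorem 3.** *Let $\nu$ have finite $z$-th moment and not be concentrated at $0$.*

*(a) If $\nu$ is $z$-tame, then $\nu$-instances have a randomized polynomial-time $O_{\nu,z}(1)$-approximation.*

*(b) Otherwise, they are NP-hard to approximate within any constant factor.*

For example, Gamma and Weibull laws of shape $a$ are $z$-tame exactly when $a\ge z$. For $k$-median, these families become inapproximable exactly where they stop being log-concave. Also, the log-concave part of Theorem 2 cannot extend to any $z>1$.

**Techniques.** As the star shows, a client may be served well by many facilities together and by no single one. We must therefore spend part of the budget on sampling facilities from an LP solution, and close other facilities to pay for this. The main tool is a *race inequality* (Lemma 16): for nonnegative concave functions $X,Y$ of a log-concave vector,
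$$\Pr[X<Y]\cdot\mathbb EX\le3\,\mathbb EY .$$
Separate tail bounds for $X$ and $Y$ would lose a logarithmic factor here. The inequality lets us charge the cost of closing a center to the LP. It also shows that LP mass shared among several centers is mostly not needed by them, and this slack pays for the sampling.

**Open Directions.** Our constant is very large, and we have not optimized it. Is the log-concave problem strictly harder to approximate than ordinary $k$-median? What happens for a mixture of two log-concave distributions? Mixtures of three are inapproximable by [CCS25].

### 1.2 Related Works

Ordinary $k$-median now has approximations below $2$ [B+26], and a recent preprint claims the optimal factor $1+2/e+\varepsilon$ [O26]. Anthony et al. [AGGN10] study uncertain clients in a fixed metric. Bringmann et al. [BEMR13] analyze $k$-median on the complete graph with i.i.d. exponential lengths.

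Our problem is a special case of non-metric $k$-median, for which the known algorithms exceed the budget by a logarithmic factor [LV92, Y25]. For sensor placement, Leskovec et al. [L+07] approximate the *reduction* in detection time, which does not bound the ratio for the time itself. In a different epidemic model, Heavey et al. [H+22] give an $O(\log n)$-approximation with $O(k\log^2n)$ sensors. Goel, Guha and Munagala [GGM10] show that minimizing the expected minimum of a budgeted choice of arbitrary independent variables is already hard to approximate. Theorem 3(b) holds for a single fixed law.

Our LP is the one in [CCS25], with arbitrarily many scenarios. The filtering step and the two-coloring of the nearest-neighbor forest come from [LV92, CGTS02].

## 2 Hardness of Approximation

Let $\zeta=\xi^z$ for $\xi\sim\nu$, and let $\Phi(x)=\Pr[\zeta\le x]$. Tameness says that $\Phi(s)/s\le\Gamma\Phi(t)/t$ for $0<s\le t\le1$. If this holds for $t\le t_0$, then it holds for $t\le1$ with constant $\Gamma/t_0$. So tameness depends only on the behavior of $\nu$ near $0$.

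**Lemma 4.** *Replacing each $\xi_e$ by $\min(\xi_e,1)$ changes the cost of every solution by at most a factor depending on $\nu$ and $z$.*

*Proof.* Costs do not increase. For the other direction, the $z$-th power of a path length is $(\sum_ec_e\zeta_e^{1/z})^z$. This is monotone, concave and homogeneous of degree one in $(\zeta_e)$, and hence so is $d(j,S)^z$. Given the truncated values, the conditional mean of $\zeta_e$ is at most $M\min(\zeta_e,1)$. Here $M=\mathbb E[\zeta\mid\zeta\ge1]$, or $M=1$ if that event is null. Apply Jensen's inequality. ∎

From now on assume $\xi\le1$. Define
$$f_b(J)=\int_0^b(1-\Phi(x))^J\,dx,\qquad f=f_1 .$$
For an integer $J$, the value $f(J)>0$ is the expected minimum of $J$ copies of $\zeta$. The next lemma, proved in Section 2.1, finds a scale at which extra parallel edges are unusually valuable.

**Lemma 5.** *Let $K\ge2$ and $\Delta\ge1$ be integers, and let $0<c\le1/2$. Suppose $\nu$ is not $z$-tame and $\Phi(0)<c$. Then there are positive integers $m,L$ and reals $b,t\in(0,1]$ such that, with $J=mL\Delta$,*
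$$m\Phi(t)\le c,\qquad L\ge1/c,\qquad Lb=ct,\qquad f_b(J/K^2)\ge\tfrac K2f(J).$$

*Proof of Theorem 3(b).* Fix $K\ge2$ and put $\varepsilon=1/(13K^2)$. Take a Label Cover instance with soundness $\varepsilon^2$ (Fact A.1), with sides $U,W$, alphabet $\Sigma$, and degree $\Delta$ on $W$. Let $N$ be $|\Sigma|$ times the maximum degree, and put $c=\varepsilon/(2N^3)$. These parameters are constants.

We use two kinds of connections.

- A *link* is an edge of scale $1$. If $\nu$ has an atom at $0$, a link is instead a path of $h$ edges of scale $1/h$, where $\nu(\{0\})^h<c$. In either case the law of its length satisfies the hypotheses of Lemma 5. Let $\Phi,f,m,L,b,t,J$ refer to this law.
- A *rigid path* of nominal length $\rho$ consists of $H$ edges of scale $2\rho/(H\,\mathbb E\xi)$. Its length is always $O_\nu(\rho)$. By Hoeffding's inequality, a logarithmic $H$ ensures that with probability at least $1/2$, all rigid paths have at least their nominal length. This event is independent of the links.

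*Construction.* For each $(v,\beta)\in W\times\Sigma$, create a *terminal*, which is a facility and a client of weight $1$.

For each $u\in U$ and $l\in[L]$, create a *group*. It has one facility $(u,\alpha,l)$ for each $\alpha\in\Sigma$, and a *guard* client of weight
$$w=\frac{|W|f(J)}{L|U|b}\ \ge\ \frac{f(J)}{Nct}.$$
Join the guard to each facility of its group by a rigid path of nominal length $b^{1/z}$.

For each Label Cover edge $e=uv$, each $\alpha$ and each $l$, join $(u,\alpha,l)$ to the terminal $(v,\pi_e(\alpha))$ by $m$ parallel links. To make the graph connected, join all guards and terminals to one new non-facility vertex by rigid paths of nominal length $1$. Set
$$k=L|U|+|W|(|\Sigma|-1).$$
Irrational weights and rigid-path scales may be rounded up by a factor of at most $2$.

*Completeness.* Given a satisfying labeling, open the facility with the chosen label in every group. Open all terminals except the one with the chosen label of each $v$. Every closed terminal has $J$ links to open facilities, and every guard pays $O(wb)$. So $\mathrm{cost}^z=O_{\nu,z}(|W|f(J))$.

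*Soundness.* Let $|S|\le k$. We show that $\mathrm{cost}(S)^z\ge K|W|f(J)/16$.

At most $mN$ links leave a group. With probability at least $1-Nc\ge1/2$, they are all longer than $t^{1/z}$. So the guard of a group with no open facility pays at least $wt/4\ge Kf(J)$. We may therefore assume that fewer than $|W|/2$ groups are empty. Then we can choose a set $R$ of $\lceil|W|/2\rceil$ closed terminals.

Call a link from $R$ to an open facility a *vote*, and designate one open facility in each nonempty group. At most $|W||\Sigma|$ open group facilities are undesignated. They give at most $mN|W|\le\varepsilon J|W|$ votes.

For fixed $l$, the designated facilities define a partial labeling $(\alpha_u)$. Consider the edges $e=uv$ with $(v,\pi_e(\alpha_u))\in R$.

- At most $\varepsilon|W|$ vertices $v$ have more than $1/\varepsilon$ terminals in $R$. They account for at most $\varepsilon\Delta|W|$ of these edges.
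- Label every other $v$ by one of its terminals in $R$, if it has any, chosen uniformly. Each remaining edge is satisfied with probability at least $\varepsilon$. By soundness, there are at most $\varepsilon\Delta|W|$ such edges.

Summing over $l$, the total number of votes is at most $3\varepsilon J|W|$. Hence at least $|W|/4$ terminals in $R$ have at most $12\varepsilon J$ votes each.

Fix such a terminal $p$ and a number $x<b$. Call a link *short* if its length is at most $x^{1/z}$. Suppose the rigid paths have at least their nominal lengths. Then $d(p,S)^z\le x$ requires either a short vote of $p$, or two short links at one of the at most $LN$ closed facilities linked to $p$. These events involve disjoint sets of links. Since $m\Phi(x)\le c$, the probability that none occurs is at least
$$(1-\Phi(x))^{12\varepsilon J}\big(1-(mN\Phi(x))^2\big)^{LN}\ \ge\ (1-\Phi(x))^{12\varepsilon J}e^{-\varepsilon J\Phi(x)}\ \ge\ (1-\Phi(x))^{J/K^2}.$$
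Integrating over $x$ gives $D(p,S)^z\ge\frac12f_b(J/K^2)\ge Kf(J)/4$, which proves the claim.

The gap is $\Omega_{\nu,z}(K^{1/z})$, and $K$ is arbitrary. ∎

**Remark 6.** A partition matroid can do the job of the guards, by allowing one facility per group and $|W|(|\Sigma|-1)$ terminals. The condition $Lb=ct$ is then unnecessary. The proof now works for exponential lengths and $z=1$, with $m=1$, $b=K^2/J$ and $L$ large. So Theorem 2 does not extend to matroid median, the problem whose rounding framework [CCS25] use for two scenarios.

### 2.1 Proof of Lemma 5

Fix $t_0\in(0,1]$ with $\Phi(t_0)\le c$. Since $\nu$ is not tame, $\Phi$ is positive on $(0,1]$, and for arbitrarily large $\Gamma$ there are $0<s\le t\le t_0$ with
$$\Phi(s)/s\ge\Gamma\lambda,\qquad\text{where }\lambda=\Phi(t)/t.$$
Keeping $s$ fixed, we may choose $t$ so that $\lambda$ is also at most twice the infimum of $\Phi(x)/x$ on $[s,t_0]$. Then
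$$\Phi(x)\ge\lambda t_0x/2\qquad(s\le x\le1).\tag{1}$$
Asymptotic notation below refers to $\Gamma\to\infty$, with $K,\Delta,c,t_0$ fixed.

Let $m=\lfloor c/\Phi(t)\rfloor$, so that $c/2\le m\lambda t\le c$. Put $J_i=m\Delta K^i$ and $H_i=\lambda J_if(J_i)$. Let $i_0$ be least with $K^{i_0}\ge1/c$. As $J_{i_0}\Phi(t)=\Theta(1)$,
$$H_{i_0}\ge J_{i_0}\Phi(t)(1-\Phi(t))^{J_{i_0}}=\Omega(1).$$

Let $i_1$ be least with $J_{i_1}\Phi(s)\ge\sqrt\Gamma$. For large $\Gamma$ we have $i_1>i_0$ and $\lambda J_{i_1}s\le K/\sqrt\Gamma$. By (1),
$$f(J_{i_1})\le s+e^{-J_{i_1}\Phi(s)/2}\int_0^\infty e^{-J_{i_1}\lambda t_0x/4}\,dx,$$
so $H_{i_1}=o(1)$.

Let $i$ minimize $H_i$ over $i_0\le i\le i_1$. Then $H_i=o(1)$, $i>i_0$, and $H_{i-1}\ge H_i$. Take $L=K^i$, $J=J_i$ and $b=ct/L$. The first three requirements hold. Since $\lambda Jb=\Theta(1)$, we also have
$$b\ge s,\qquad f(J)=o(b),\qquad f(J/K)\ge Kf(J).$$

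Put $J'=J/K^2$ and $p=(1-\Phi(b))^{J'}$, so that $f_b(J')\ge pb$. If $pb\ge Kf(J)$ we are done. Otherwise $p=o(1)$. Using $J/K\ge2J'$ and (1),
$$Kf(J)\le f(2J')\le f_b(J')+p^{3/2}\int_0^\infty e^{-J'\lambda t_0x/4}dx=f_b(J')+O(p^{3/2}b)\le2f_b(J').\qquad∎$$

## 3 Constant-factor Approximation for Regular Metrics

The algorithm uses only two properties of the distribution. Section 4 verifies them for the distributions in Theorems 2 and 3(a).

**Definition 7.** A *radius at $v$* is a random variable of the form $Y=t$ or $Y=t\max_{Q\in\mathcal Q}d(v,Q)$, where $t\ge0$ is a constant and $\mathcal Q$ is a fixed family of nonempty subsets of $V$. For $\kappa\ge1$, the metric $d$ is *$\kappa$-regular* if its distances have finite $z$-th moments and, for all $v$, all nonempty $S\subseteq V$ and all radii $Y$ at $v$,
$$\Pr[d(v,S)<Y]\cdot D(v,S)^z\le(\kappa\|Y\|)^z,\tag{R1}$$
$$\mathbb EY^{2z}\le(\kappa\|Y\|)^{2z}.\tag{R2}$$

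Letting a constant radius decrease to $t$ in (R1) gives
$$\Pr[d(v,S)\le t]\cdot D(v,S)^z\le(\kappa t)^z.\tag{2}$$

**Theorem 8.** *For fixed $\kappa$ and $z$, clustering in a $\kappa$-regular random metric has a randomized polynomial-time $O(1)$-approximation.*

In this section, $O(\cdot)$ and $\Omega(\cdot)$ hide dependence on $\kappa$ and $z$ only. We write $\mathbb E_d$ and $\Pr_d$ for the randomness of the metric, and plain $\mathbb E$ and $\Pr$ for that of the algorithm. By Minkowski's inequality, $D(u,v)$ is a metric and $D(v,S)\le D(v,u)+D(u,S)$.

### 3.1 The algorithm

**Linear Programming Relaxation.** A fractional solution is a vector $y\in[0,1]^F$ with $1\le y(F)\le k$. Given $d$, each $v\in V$ takes one unit of facility mass, nearest first. Let $x_{vi}\le y_i$ be the amount it takes from $i$, and put
$$c_v(d,y)=\sum_ix_{vi}\,d(v,i)^z,\qquad C_v=\big(\mathbb E_d\,c_v(d,y)\big)^{1/z}.$$
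The relaxation minimizes $\sum_jw_jC_j^z$. Since $v$ could use the assignment of $u$, we have $C_v\le C_u+D(u,v)$.

For $0<\tau\le1$, let $\rho_v(\tau)$ be the least radius at which the $d$-ball around $v$ has $y$-mass at least $\tau$. It equals $\max\{d(v,Q):Q\subseteq F,\ y(F\setminus Q)<\tau\}$, so it is a radius in the sense of Definition 7. For every function $\varphi$,
$$\sum_ix_{vi}\,\varphi(d(v,i))=\int_0^1\varphi(\rho_v(\tau))\,d\tau.\tag{3}$$

We now fix $y$, discard the facilities with $y_i=0$, and round $y$ so that $\mathbb E\,D(j,S)^z=O(C_j^z)$ for every client. Section 3.4 explains how to compute $y$ and the estimates used below.

**Filtering.** Let $\delta$ be a metric with $D(u,v)\le\delta(u,v)\le2D(u,v)$. Let $R_v$ be the least radius at which the $\delta$-ball around $v$ has $y$-mass at least $11/12$. Scan the facilities in order of increasing $R_i$. Make $i$ an *anchor* unless some earlier anchor $a$ has $\delta(i,a)\le2R_i$.

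Let $A$ be the set of anchors, and let $\sigma(i)$ be a $\delta$-nearest anchor to $i$. Distinct anchors satisfy $\delta(a,a')>2\max(R_a,R_{a'})$. Let $\mathrm{core}(a)$ be a minimal set of facilities within $\delta$-distance $R_a$ of $a$ with mass at least $11/12$. Its mass is at most $2$, and all its members have $\sigma(i)=a$.

A client $j$ has a facility $i$ with $\delta(j,i)\le R_j$, and hence $R_i\le2R_j$. So it has an anchor $a$ with
$$\delta(j,a)\le5R_j,\qquad R_a\le2R_j,\qquad C_a\le C_j+5R_j.\tag{4}$$

**Random balls.** Let $\theta=1/(144\kappa)$. For $a\in A$, define
$$X_a=d(a,A\setminus\{a\}),\qquad h_a=\|X_a\|,\qquad\gamma_a=\delta(a,A\setminus\{a\}),$$
$$B_a=\{i\in F:d(a,i)\le\theta X_a\},\qquad\bar x_{ai}=\mathbb E_d\big[x_{ai}\mathbf 1_{i\in B_a}\big].$$
We have $h_a\le\gamma_a$, and the ratio $\gamma_a/h_a$ can be arbitrarily large. By (2), $X_a>0$ almost surely, so the balls $B_a$ are almost surely disjoint.

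Let $\hat q_a$ lie between $(\kappa C_a/(\theta h_a))^z$ and twice this value, and set $q_a=\min(\hat q_a,1/6)$. If $|A|=1$, take $B_a=F$ and $\hat q_a=q_a=0$; then $h_a$ and $\gamma_a$ are not needed.

Anchor $a$ *owns* a set $N_a\subseteq\sigma^{-1}(a)$ that contains its core. Among the other facilities of $\sigma^{-1}(a)$, this set includes every $i$ with $\bar x_{ai}\ge y_i/4$ and no $i$ with $\bar x_{ai}<y_i/8$. Let $Z$ be the set of unowned facilities, and let $s=\lfloor y(Z)/2\rfloor$.

**Rounding.** Join each anchor to its $\delta$-nearest other anchor, breaking ties by a fixed order on pairs. This gives a forest. Two-color it, and let $A_0$ be a color class with $q(A_0)\ge q(A)/2$.

1. Draw $s$ facilities from $Z$ independently, with probabilities proportional to $y$.
2. Independently make each anchor *fixed*, *mobile* or *spare*, with probability $1/3$ each. If $a$ is mobile, draw $\mathrm{loc}(a)$ from $N_a$ with probabilities proportional to $y$. Otherwise set $\mathrm{loc}(a)=a$.
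3. If the spare anchors in $A_0$ have total $q$-value less than $q(A_0)/3$, restart.
4. Close each spare anchor $a\in A_0$ with probability $6q_a$. To do so, lay intervals of these lengths end to end, and close the anchors whose intervals meet a uniformly shifted copy of $\mathbb Z$.
5. Let $S$ consist of the draws of step 1 and the points $\mathrm{loc}(a)$ of all anchors that were not closed.

By symmetry among the three types, step 3 is passed with probability at least $1/3$. Step 4 then closes at least $\lfloor q(A)\rfloor$ anchors.

### 3.2 The number of open facilities

We first bound the part of an anchor's assignment that falls outside its ball.

**Lemma 9.** *Every anchor satisfies $\sum_i\bar x_{ai}\ge1-\hat q_a$.*

*Proof.* This is trivial if $|A|=1$. Otherwise, by (3) and (R1),
$$1-\sum_i\bar x_{ai}=\int_0^1\Pr_d\big[X_a<\rho_a(\tau)/\theta\big]\,d\tau\le\int_0^1\Big(\frac{\kappa\|\rho_a(\tau)\|}{\theta h_a}\Big)^zd\tau=\Big(\frac{\kappa C_a}{\theta h_a}\Big)^z.\qquad∎$$

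Next we show that a facility rarely lies in the ball of any anchor other than its nearest one, however many anchors there are.

**Lemma 10.** *Every facility $i$ satisfies $\sum_{a\ne\sigma(i)}\Pr_d[i\in B_a]\le1/12$.*

*Proof.* Write $p_a=\Pr_d[i\in B_a]$. If $i\in B_a$ and $a'\ne a$, then $d(i,a')\ge(1-\theta)X_a$. So almost surely $d(i,a)<2\theta\,d(i,a')$.

Let $Q,Q'\subseteq A$ be disjoint and nonempty, with $D(i,Q')\le2D(i,Q)$. The balls are disjoint, so (R1) gives
$$p(Q)\le\Pr_d\big[d(i,Q)<2\theta\,d(i,Q')\big]\le(4\kappa\theta)^z\le1/36.\tag{5}$$
(If $D(i,Q)=0$, then $D(i,Q')=0$ and the event is null.)

Taking $Q=\{a\}$ and $Q'=\{\sigma(i)\}$ shows that $p_a\le1/36$ for each $a\ne\sigma(i)$. If these values summed to more than $1/12$, we could greedily split these anchors into two sets, each of total value more than $1/36$. Taking $Q$ to be the set with the larger $D(i,\cdot)$ contradicts (5). ∎

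**Lemma 11.** *The output satisfies $|S|\le k$.*

*Proof.* Each anchor claims some facility mass. If $\hat q_a\le1/6$, then $a$ claims $\bar x_{ai}$ from every $i$. Otherwise, $a$ claims $\frac{11}{12}y_i$ from every $i\in\mathrm{core}(a)$. By Lemma 9, and because $(11/12)^2\ge5/6$, each anchor claims at least $1-q_a$ in total.

Fix a facility $i$. By Lemma 10, the anchors other than $\sigma(i)$ claim at most $y_i/12$ from it. So if $\sigma(i)$ claims $\frac{11}{12}y_i$ by the second rule, the total claim on $i$ is at most $y_i$. Otherwise the total is at most $\sum_a\bar x_{ai}$, which is at most $y_i$ because the balls are disjoint.

If $i\in Z$, then $i$ is in no core and $\bar x_{\sigma(i)i}<y_i/4$. The total claim on it is then at most $y_i/4+y_i/12\le y_i/2$. Therefore
$$|A|-q(A)\le y(F)-y(Z)/2\le k-s.$$
The integer $|A|+s-k$ is thus at most $\lfloor q(A)\rfloor$, and step 4 closes at least that many anchors. ∎

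### 3.3 The connection cost

Moving an anchor is cheap on average, and never takes it very far.

**Lemma 12.** *For every anchor $a$:*

*(a) $y(N_a)\le10$;*

*(b) in step 2, $\mathbb E\,\delta(a,\mathrm{loc}(a))^z=O(C_a^z+R_a^z)$;*

*(c) if $|A|\ge2$, then $\delta(a,i)\le16\kappa\gamma_a$ for all $i\in N_a$.*

*Proof.* The core has mass in $[11/12,2]$ and lies within distance $R_a\le\gamma_a/2$ of $a$. Every other $i\in N_a$ has $\bar x_{ai}\ge y_i/8$. Since $\sum_i\bar x_{ai}\le1$, this gives (a).

Fix such an $i$ with $D(a,i)>0$. By (2), $d(a,i)\le D(a,i)/(16\kappa)$ has probability at most $1/16$. As $x_{ai}\le y_i$,
$$\mathbb E_d\big[x_{ai}\,d(a,i)^z\big]\ge\frac{y_i}{16}\Big(\frac{D(a,i)}{16\kappa}\Big)^z.$$
The left sides sum over $i$ to at most $C_a^z$, which gives (b).

Finally, $\Pr_d[d(a,i)<X_a]\ge\Pr_d[i\in B_a]\ge1/8$. So (R1) gives $D(a,i)\le8\kappa h_a$, and (c) follows. ∎

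The next lemma handles a point that is served by many facilities, each of which is far away on average. The farther they are, the more reliably a random sample of them serves the point.

**Lemma 13.** *Let $P$ be formed by independent draws, each yielding one facility or nothing. Let $\mu_i$ be the expected number of times $i$ is drawn. Let $v\in V$, $Q\subseteq F$ and $r,R,\beta>0$, and put $B=\{i\in Q:d(v,i)\le r\}$. Suppose that $D(v,i)\ge R$ for all $i\in Q$ and that $\mathbb E_d\min(1,\mu(B))\ge\beta$. Then*
$$\Pr\big[D(v,P)>4\kappa r/\beta\big]\le\exp\Big(-\frac\beta{16}\Big(\frac R{\kappa r}\Big)^z\Big).$$

*Proof.* Let $g(P)=\Pr_d[P\cap B\ne\emptyset]$. By independence,
$$\mathbb E\,g(P)\ge\mathbb E_d\big[1-e^{-\mu(B)}\big]\ge\beta/2.$$
Omitting one draw decreases $g$ by the probability, over $d$, that this draw is the only one in $B$. These decreases sum to at most $g(P)$. By (2), each is at most $\eta=(\kappa r/R)^z$.

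So $g/\eta$ is self-bounding, and Fact A.2 gives $\Pr[g(P)\le\beta/4]\le e^{-\beta/(16\eta)}$. If $g(P)>\beta/4$, then (2) gives $D(v,P)\le4\kappa r/\beta$. ∎

**Lemma 14.** *Every client $j$ satisfies $\mathbb E\,D(j,S)^z=O(C_j^z)$.*

*Proof.* Let $P\subseteq S$ consist of the draws of step 1 and the locations of the fixed and mobile anchors. Before the conditioning in step 3, $P$ is formed by independent draws. These contribute to $\mu$ as follows:

- the draw of an anchor $a$ gives at least $1/3$ to $a$, and at least $y_i/30$ to each $i\in N_a$;
- if $y(Z)\ge2$, then step 1 gives at least $y_i/4$ to each $i\in Z$.

Let $a$ be the anchor of $j$ from (4). If $a$ is closed, then its nearest anchor $a'$ is not, and $\gamma_{a'}\le\gamma_a$. By Lemma 12(c), in that case
$$D(a,S)\le W_a:=\min\{D(a,P),\,17\kappa\gamma_a\}.$$
Hence, given an accepted outcome of steps 1 and 2, the expectation of $D(j,S)^z$ over step 4 is at most
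$$\min\Big\{D(j,P)^z,\ O\big(R_j^z+\delta(a,\mathrm{loc}(a))^z+q_aW_a^z\big)\Big\}.\tag{6}$$
When $|A|=1$, the last term is absent. Conditioning in step 3 raises expectations by a factor of at most $3$. So it suffices to bound the unconditional expectation of (6).

*The backup distance.* By Markov's inequality, $X_a\le2h_a$ with probability at least $1/2$. Apply Lemma 13 with $v=a$, $Q=A\setminus\{a\}$, $r=2h_a$, $R=\gamma_a/2$ and $\beta=1/6$. This gives
$$\mathbb EW_a^{2z}\le O(h_a^{2z})+O(\gamma_a^{2z})\,e^{-\Omega((\gamma_a/h_a)^z)}=O(h_a^{2z}).$$
By the definition of $q_a$,
$$q_a\big(\mathbb EW_a^{2z}\big)^{1/2}=O(C_a^z).\tag{7}$$

Now fix any $r>48C_j$. We show that (6) has expectation $O(r^z)$, which proves the lemma.

*Case 1: $R_j\le1152\kappa r$.* The claim follows from the second term of (6), by (4), (7) and Lemma 12(b).

*Case 2: $R_j>1152\kappa r$.* Call $i$ *far* if $\delta(j,i)\ge R_j$. The other facilities have total mass less than $11/12$, so $j$ always takes at least $1/12$ from far facilities.

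Let $Q$ be the set of far facilities outside $N_a$. If $y(Z)<2$, exclude $Z$ from $Q$ as well. The excluded far facilities have mass at most $12$. By (2), each is within distance $r$ of $j$ with probability at most $2\kappa r/R_j\le1/576$. By Markov's inequality, the expected mass that $j$ takes from beyond distance $r$ is at most $1/48$. So, with $B=\{i\in Q:d(j,i)\le r\}$,
$$\mathbb E_d\min(1,y(B))\ge\mathbb E_d\sum_{i\in B}x_{ji}\ge\frac1{12}-\frac{12}{576}-\frac1{48}=\frac1{24}.$$

Let $P'$ be $P$ with the draw of anchor $a$ omitted. It still has $\mu_i\ge y_i/30$ on $Q$. Apply Lemma 13 with $v=j$, $R=R_j/2$ and $\beta=1/720$. Then $D(j,P)\le D(j,P')=O(r)$, except on an event of probability
$$\pi\le e^{-\Omega((R_j/r)^z)}.$$
This event is independent of $\mathrm{loc}(a)$. On it we use the second term of (6), bounding the contribution of $W_a$ by Cauchy–Schwarz and (7). The expectation of (6) is therefore
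$$O\big(r^z+\pi(R_j^z+C_a^z+R_a^z)+\sqrt\pi\,C_a^z\big)=O\big(r^z+\sqrt\pi\,R_j^z\big)=O(r^z).\qquad∎$$

In particular, the relaxation has constant integrality gap.

### 3.4 Deferred details on sampling

By (3), (R2) and Minkowski's inequality, every $v$ and every fractional solution $y$ satisfy
$$\mathbb E_d\,c_v(d,y)^2\le\kappa^{2z}\big(\mathbb E_d\,c_v(d,y)\big)^2.\tag{8}$$

**Lemma 15.** *In polynomial time we can find a fractional solution that, with probability at least $3/4$, satisfies $\sum_jw_jC_j^z=O(\mathrm{opt}^z)$.*

*Proof.* Draw $T=\mathrm{poly}(n)$ metrics and minimize $\frac1T\sum_t\sum_jw_jc_j(d_t,y)$. With assignment variables for each sample, this is an LP whose constraint matrix has entries $0,\pm1$. It can be solved in strongly polynomial time [T86]. By Markov's inequality applied to an optimal integral solution, its value is at most $10\,\mathrm{opt}^z$ with probability at least $9/10$.

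It remains to show that the sample does not greatly underestimate the cost of any $y$. By (8) and the Paley–Zygmund inequality,
$$\Pr_d\big[c_j(d,y)\ge C_j^z/2\big]\ge p_0:=1/(4\kappa^{2z}).$$
By LP duality,
$$c_j(d,y)=\max_{i'\in F}\Big(d(j,i')^z-\sum_iy_i\big(d(j,i')^z-d(j,i)^z\big)^+\Big).$$
So for any $M$ metrics, the signs of at most $Mn$ affine functions of $(y,\tau)$ determine which of them satisfy $c_j(d,y)\ge\tau$. There are $(Mn)^{O(n)}$ sign patterns. Hence the sets $\{d:c_j(d,y)\ge\tau\}$ have VC dimension $O(n\log n)$.

By Fact A.3, with probability at least $9/10$, for all $j$ and $y$ at least a $p_0/2$ fraction of the samples satisfy $c_j(d_t,y)\ge C_j^z/2$. The sample objective of every $y$ is then at least $\frac{p_0}4\sum_jw_jC_j^z$. ∎

*Proof of Theorem 8.* Obtain $y$ from Lemma 15. By (R2), (8) and Chebyshev's inequality, polynomially many fresh samples estimate any $D(v,S)^z$ or $C_v^z$ within a factor $1.1$, with inverse-polynomial failure probability.

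This provides the numbers $\hat q_a$. It also provides estimates of each $D(u,v)$ that lie in $[D(u,v),2D(u,v)]$, and their shortest-path closure is a valid $\delta$. The ratio $\bar x_{ai}/y_i$ is the mean of a $[0,1]$-valued variable. Estimating it within $1/16$ and using the threshold $3/16$ gives valid sets $N_a$.

By Lemmas 11 and 14 and Markov's inequality, with constant probability the output is feasible and has cost $O(\mathrm{opt})$. Repeat $O(\log n)$ times and return the feasible output with the least estimated cost. ∎

## 4 Regularity of Well-structured Distributions

### 4.1 Log-concave and lognormal lengths

A random vector is *log-concave* if its law satisfies
$$\Pr[H]\ge\Pr[A]^{1-\lambda}\Pr[B]^\lambda\tag{9}$$
for all $\lambda\in(0,1)$ and all Borel sets with $H\supseteq(1-\lambda)A+\lambda B$. Every vector with a log-concave density on an affine subspace has this property [P71].

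**Lemma 16 (Race inequality).** *Consider a log-concave vector taking values in a convex set $\Omega$. Let $X$ be a nonnegative concave Borel function on $\Omega$, and let $Y$ be a maximum of finitely many such functions.*

*(a) If $m$ is a median of $Y$, then $\Pr[Y>tm]\le2^{-t}$ for all $t\ge1$. Consequently $\mathbb EY\le1.73\,m$ and $\mathbb EY^2\le20(\mathbb EY)^2$.*

*(b) $\Pr[X<Y]\cdot\mathbb EX\le3\,\mathbb E\min(X,Y)$.*

Part (a) is a standard argument in the style of Borell's lemma [B74]. For constant $Y$, part (b) gives a standard small-ball bound. We do not know a reference for its general form.

*Proof.* For all $\omega,\omega'\in\Omega$, concavity and nonnegativity give
$$Y((1-\lambda)\omega+\lambda\omega')\ge(1-\lambda)Y(\omega).\tag{10}$$

(a) For $t>1$, apply (9) with $A=\{Y>tm\}$, $B=\Omega$, $H=\{Y>m\}$ and $1-\lambda=1/t$. This gives $\Pr[Y>tm]^{1/t}\le1/2$. Integrating the tail gives $\mathbb EY\le1.73\,m$ and $\mathbb EY^2\le5m^2$. Finally, $m\le2\,\mathbb EY$.

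(b) Now let $m$ be a median of $X$. If $m=0$, then $\mathbb EX=0$ by (a), so assume $m>0$. Put
$$B=\{X\ge m\},\qquad M=\min(X,Y),\qquad M_\lambda=\min(X+\lambda m,\,Y).$$
For $\omega'\in B$, concavity gives
$$X((1-\lambda)\omega+\lambda\omega')\ge(1-\lambda)X(\omega)+\lambda m\ge(1-\lambda)(X(\omega)+\lambda m).$$
Together with (10), this yields $M((1-\lambda)\omega+\lambda\omega')\ge(1-\lambda)M_\lambda(\omega)$. So by (9), for every $t\ge0$,
$$\Pr[M>(1-\lambda)t]\ge\Pr[M_\lambda>t]^{1-\lambda}\,2^{-\lambda}\ge2^{-\lambda}\Pr[M_\lambda>t].$$
Integrating over $t$ gives $\mathbb EM_\lambda\le\frac{2^\lambda}{1-\lambda}\mathbb EM$. On the other hand, $M_\lambda\ge M+\lambda m\,\mathbf 1_{X+\lambda m\le Y}$. Hence
$$m\Pr[X+\lambda m\le Y]\le\frac1\lambda\Big(\frac{2^\lambda}{1-\lambda}-1\Big)\mathbb EM.$$
Letting $\lambda\to0$ gives $m\Pr[X<Y]\le(1+\ln2)\,\mathbb EM$. By (a), $\mathbb EX\le1.73\,m$, and $1.73(1+\ln2)<3$. ∎

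**Corollary 17.** *If all the $d(u,v)^z$ are concave functions of one log-concave vector, then $d$ is $5$-regular.*

*Proof.* The variable $d(v,S)^z$ is a minimum of concave functions, so it is concave. The $z$-th power of a radius is a maximum of nonnegative concave functions. Apply Lemma 16. ∎

*Proof of Theorem 2.* A shortest-path distance is a monotone concave function of the edge lengths. So for log-concave lengths, Corollary 17 and Theorem 8 apply with $z=1$.

A variable with nondecreasing hazard rate has a convex cumulative hazard. Inverting this function expresses the variable as a concave function of a unit exponential. Independent exponentials form a log-concave vector, so Corollary 17 applies again.

In the lognormal case, write the length of $e$ as $\exp(m_e+\langle b_e,G\rangle)$, where $G$ is a standard Gaussian vector and $|b_e|\le\sigma$. The logarithm of any nonzero radius $Y$ is a $\sigma$-Lipschitz function of $G$. By Jensen's inequality and Fact A.4,
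$$e^{\mathbb E\ln Y}\le(\mathbb EY^p)^{1/p}\le e^{\mathbb E\ln Y+p\sigma^2/2}\qquad(p>0).$$
For nonzero $X=d(v,S)$, the function $\ln(Y/X)$ is $2\sigma$-Lipschitz, so
$$\Pr[X<Y]\le\mathbb E(Y/X)^z\le e^{z(\mathbb E\ln Y-\mathbb E\ln X)+2z^2\sigma^2}\le e^{5z^2\sigma^2/2}\big(\|Y\|/\|X\|\big)^z.$$
The cases $X\equiv0$ and $Y\equiv0$ are trivial. Thus (R1) and (R2) hold with $\kappa=e^{5z\sigma^2/2}$, and Theorem 8 applies. ∎

**Remark 18 (Other aggregators and random demands).** Let $z=1$, and suppose the client weights are also random and are jointly log-concave with the lengths. By Lemma 16(b), each of $w_j$ and $d(j,S)$ is at least $1/12$ of its mean with probability at least $3/4$. By Lemma 16(a), each has $L^{2q}$ norm $O(q)$ times its mean. So for $q\ge1$, the $L^q$ norm of the total cost is between $\Omega(1)$ and $O(q^2)$ times $\sum_j\mathbb E[w_j]\,D(j,S)$. Running our algorithm with the mean weights therefore gives one solution that is an $O(q^2)$-approximation for every $L^q$ aggregator.

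### 4.2 Tame laws

*Proof of Theorem 3(a).* By Lemma 4, we may truncate the samples and assume $\xi\le1$. Let $\Phi$ be as in Section 2, and let $q(u)=\inf\{x:\Phi(x)\ge u\}$ for $0<u\le1$. Tameness forces $\Phi(0)=0$, so $q$ is positive.

For $u\le u'$ we have
$$q(u')/u'\le\Gamma\,q(u)/u.$$
This is clear if $q(u)=q(u')$. Otherwise, apply tameness with $s=q(u)$ and let $t$ increase to $q(u')$. It follows that the concave function
$$\varphi(u)=\inf_{0<u'\le1}q(u')\,(1+u/u')$$
satisfies $q/\Gamma\le\varphi\le2q$.

Write $\xi_e^z=q(U_e)$, with $(U_e)$ uniform on the cube. Let $d'$ be the metric with lengths $c_e\varphi(U_e)^{1/z}$. As in Lemma 4, each $d'(u,v)^z$ is concave in $(U_e)$. So $d'$ is $5$-regular by Corollary 17.

After rescaling $d'$, we have $d'\le d\le\Lambda d'$ with $\Lambda=(2\Gamma)^{1/z}$. Substituting these bounds in (R1) and (R2) shows that $d$ is $5\Lambda^2$-regular. Apply Theorem 8. ∎

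## A Useful facts

**Fact A.1 ([ALMSS98, R98, F98]).** A Label Cover instance is a biregular bipartite graph on $U\cup W$, with a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=uv$ if $\pi_e$ sends the label of $u\in U$ to the label of $v\in W$. For every $\eta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges. The alphabet size and the degrees depend only on $\eta$.

**Fact A.2 ([BLM13, Chapter 6]).** Let $G\ge0$ be a function of independent variables. Suppose there are functions $G_l$, not depending on the $l$-th variable, with $0\le G-G_l\le1$ and $\sum_l(G-G_l)\le G$. Then $G$ is called *self-bounding*, and $\Pr[G\le\mathbb EG/2]\le e^{-\mathbb EG/8}$.

**Fact A.3 ([VC71]).** For a class of events of VC dimension $M$, a sample of size $\mathrm{poly}(M,1/\eta,\log(1/p))$ estimates all their probabilities within $\eta$ simultaneously, with probability at least $1-p$.

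**Fact A.4 ([BLM13, Chapter 5]).** If $\psi$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(\psi-\mathbb E\psi)}\le e^{t^2\sigma^2/2}$ for all real $t$.
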